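\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\W}{\bm W}
\newcommand{\Y}{\bm Y}
\newcommand{\sg}{\bm\sigma}
\newcommand{\bv}{\bm v}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\KR}{\mathrm{KR}}
\newcommand{\detp}{\det\nolimits_+}
\newcommand{\step}[1]{\par\smallskip\noindent$\bullet$ \emph{#1}}

\title{The Noise Level of Overcomplete Tensor PCA:\\ Sharp Rank Reduction and the Exact Error of the Profile MLE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

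\begin{abstract}
Aza\"is, Dalmao and De Castro bound the largest correlation between a Gaussian tensor of order $k\ge3$ and dimension $d$ and a unit tensor of rank $R$ and coherence $\kappa$ by $\sqrt R/\kappa$ times the supremum of the Kostlan--Shub--Smale field. We show that the true factor is asymptotically $\sqrt R$, for every fixed $k\ge3$ and $\kappa\in(0,1)$. This holds for their feasible set when $R=o(d/\log d)$. Under a bound on the average overlap of the components, which still allows large correlated clusters, it holds for all $R=o(d^{k-1}/\log d)$, a range that is optimal up to the logarithm. Over the same range we obtain the exact limiting error of the profile maximum likelihood estimator for $R$ random spikes of equal strength. The estimator has a sharp threshold, and no unit-norm estimator has a smaller limiting error on either side of it. The upper bound comes from an entropy form of the Kac--Rice formula in dimension $Rd$, which we reduce to the rank-one complexity function. The lower bound comes from a Wiener chaos estimate that produces $o(d^{k-1})$ nearly orthonormal, nearly optimal rank-one tensors.
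\end{abstract}

\section{Introduction}

\subsection{The model and the profile MLE}

Fix $k\ge3$. Let $\mathcal T$ be the space of symmetric tensors of order $k$ on $\R^d$ with the Frobenius inner product, and let $\W$ be a standard Gaussian vector of $\mathcal T$. In Tensor PCA one observes
\[
\Y=\lambda\sg^\star+\W,\qquad \|\sg^\star\|_F=1,
\]
where $\sg^\star$ has low rank. Aza\"is, Dalmao and De Castro \cite{ADD} consider the set $\mathcal C_{R,\kappa}$ of unit tensors that have a decomposition
\begin{equation}\label{eq:dec}
\sg=\sum_{j=1}^{R'}a_jt_j^{\otimes k},\qquad R'\le R,\quad t_j\in\mathbb S^{d-1},\quad
\lambda_{\min}\big((\langle t_i,t_j\rangle^k)_{ij}\big)\ge\kappa^2 .
\end{equation}
Their \emph{profile MLE} maximizes $\langle\Y,\sg\rangle$ over this set. They control its error, and the critical value of the likelihood ratio test, through the \emph{noise level} and a rank-reduction inequality:
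\begin{equation}\label{eq:red}
\Gamma_{R,\kappa}:=\max_{\sg\in\mathcal C_{R,\kappa}}\langle\W,\sg\rangle\;\le\;\frac{\sqrt R}{\kappa}\,\Gamma_{1,1}.
\end{equation}
Here $\Gamma_{1,1}$ is the two-sided supremum of the Kostlan--Shub--Smale field $t\mapsto\langle\W,t^{\otimes k}\rangle$, which is well understood. As $d\to\infty$ we have $\Gamma_{1,1}/\sqrt d\to E_0$, the ground-state energy of the spherical $k$-spin model \cite{ABC,Subag}. The number $E_0$ is the unique zero of the complexity function $\Theta$, which is strictly decreasing for $E\ge E_\infty:=2\sqrt{(k-1)/k}$ and is given there by
\begin{equation}\label{eq:Theta}
2\Theta(E)=\log\frac{k-1}{g^2}+1+g^2-E^2,\qquad E=\sqrt{\frac{k-1}k}\Big(g+\frac1g\Big),\quad 0<g\le1 .
\end{equation}

The reduction \eqref{eq:red} leaves three questions open. Can correlated components with cancelling coefficients fit the noise better, as the factor $1/\kappa$ suggests? Is the factor $\sqrt R$ attained when $R>d$, so that the components cannot be orthogonal? And what is the actual error of the profile MLE?

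\paragraph{Crowding.} For large ranks we impose one more constraint. The \emph{crowding} of a family of unit vectors is the frame potential
\[
\Xi(t):=\sum_{i,j}\langle t_i,t_j\rangle^{2k-4}.
\]
Let $\mathcal C^\chi_{R,\kappa}$ be the compact set of unit tensors that have a decomposition \eqref{eq:dec} with $\Xi(t)\le\chi R$. Write $\Gamma^\chi_{R,\kappa}$ for its noise level. Let $\hat\sg$ be a maximizer of $\langle\Y,\cdot\rangle$ on it and let $\hat\lambda=\langle\Y,\hat\sg\rangle$. We let $d\to\infty$, with $R$ and $\chi$ depending on $d$ in such a way that
\begin{equation}\label{eq:A}
1+\frac R{d^{k-2}}\;\ll\;\chi\;\ll\;\frac d{\log d}.
\end{equation}
Such a $\chi$ exists exactly when $R=o(d^{k-1}/\log d)$. If $R=o(d/\log d)$ we may take $\chi\ge R$. The new constraint is then void and $\mathcal C^\chi_{R,\kappa}=\mathcal C_{R,\kappa}$. For larger ranks, the constraint holds with high probability for independent uniform components, and also for any union of independently rotated clusters of $o(\chi)$ arbitrary vectors.

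\subsection{Main theorems}

\begin{theorem}[Sharp rank reduction]\label{thm:noise}
Fix $k\ge3$ and $\kappa\in(0,1)$, and assume \eqref{eq:A}. Then
\[
\E\,\Gamma^\chi_{R,\kappa}=(1+o(1))\sqrt R\;\E\,\Gamma_{1,1}=(E_0+o(1))\sqrt{Rd}.
\]
For every $\varepsilon>0$ and all large $d$, $\ \P\big\{|\Gamma^\chi_{R,\kappa}/\sqrt{Rd}-E_0|>\varepsilon\big\}\le2e^{-\varepsilon^2Rd/3}$.
\end{theorem}

Thus each component absorbs the noise energy $E_0^2d$, and correlations between the components gain nothing at leading order.

For the second result, let $\pi$ be the law of $\pm t^{\otimes k}$, where $t$ is uniform on the sphere and the sign is uniform and independent of $t$. Take independent $\bv_1,\dots,\bv_R\sim\pi$ and
\begin{equation}\label{eq:spiked}
\Y=s\sqrt d\sum_{j=1}^R\bv_j+\W .
\end{equation}
The signal $\sg^\star$ is the normalized sum of the $\bv_j$, and $\lambda/\sqrt{Rd}\to s$. Let $q(s)$ maximize $s^2q^k+q+\log(1-q)$ over $q\in[0,1)$. There is a threshold $s_c>0$ such that $q=0$ below $s_c$ and $q>0$ above it. Away from $s_c$ the maximizer is unique and continuous in $s$ \cite{JLM}. Put
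\[
\mathsf m(s):=E_0+\int_0^sq(z)^{k/2}\,\mathrm dz .
\]
For $k=3$ one has $E_0\approx1.657$ and $s_c\approx1.207$.

\begin{theorem}[Exact error and optimality of the profile MLE]\label{thm:mle}
Fix $k\ge3$, $\kappa\in(0,1)$ and $s>0$ with $s\ne s_c$, and assume \eqref{eq:A}. In the model \eqref{eq:spiked},
\[
\frac{\hat\lambda}{\sqrt{Rd}}\to\mathsf m(s),\qquad \|\hat\sg-\sg^\star\|_F^2\to2-2q(s)^{k/2}\qquad\text{in probability.}
\]
Moreover $\liminf\E\|\tilde\sg-\sg^\star\|_F^2\ge2-2q(s)^{k/2}$ for every sequence of unit-norm estimators $\tilde\sg(\Y)$.
\end{theorem}

In particular, the critical value of the likelihood ratio test is $(E_0+o(1))\sqrt{Rd}$ whatever the value of $\kappa$, and the power of the test tends to one for every $s>s_c$.

\begin{remark}[Scope]
The exponent $k-1$ is optimal. Indeed the noise level is at most $\|\W\|_F\sim\sqrt{d^k/k!}$ and $E_0>1$, so Theorem~\ref{thm:noise} fails for $R\ge d^{k-1}/k!$. We do not know whether the logarithm, or the crowding constraint for $R\gtrsim d/\log d$, can be removed. Without either of them, Proposition~\ref{prop:lower} and \eqref{eq:red} place $\Gamma_{R,\kappa}/\sqrt{Rd}$ asymptotically in $[E_0,E_0/\kappa]$ for every $R=o(d^{k-1})$. Our results are asymptotic in $d$, unlike those of \cite{ADD}.
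\end{remark}

\subsection{Related work and contributions}

Tensor PCA was introduced in \cite{MR}, and bounds on its thresholds were given in \cite{PWB}. The rank-one noise level is studied in \cite{ABC,Subag}, and at finite size in \cite{ADD,ADD2,DM}. For rank $R$, covering numbers of real algebraic sets \cite{ZK} give bounds of order $\sqrt{Rd}$ that do not involve $\kappa$, but they do not identify the constant.

The work closest to Theorem~\ref{thm:mle} is that of Jagannath, Lopatto and Miolane \cite{JLM}. They prove the case $R=1$, which we use as an input. For several spikes, sharp results are known for Bayesian estimation and detection at fixed or slowly growing rank \cite{Les,CHL,LBM,MoR}. They do not describe the maximum likelihood estimator, which also searches over correlated components.

\medskip\noindent{\bf Contributions.} The main work is the upper bound in Theorem~\ref{thm:noise}. In rank $R$ the Hessian in the Kac--Rice integral is no longer a shifted GOE matrix, and for $R>d$ the Gram matrix of the components is singular. We do not evaluate the integral. We compare its integrand with the entropy of the maximizer, using three tools.
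\emph{(i)} An inequality for expected determinants of correlated Gaussian matrices, valid for an arbitrary deterministic shift (Lemma~\ref{lem:det}). It rests on intrinsic freeness \cite{BBvH} and on a Fock space factorization going back to Lehner \cite{Lehner}. See \cite{BBM} for determinant asymptotics through the matrix Dyson equation.
\emph{(ii)} A full-rank substitute for the Gram matrix (Proposition~\ref{prop:P}), obtained by conditioning on a few coordinates in the spirit of the pinning lemma \cite{Mon}.
\emph{(iii)} A trace inequality that bounds every correlation pattern by the rank-one complexity $\Theta$ (Section~\ref{sub:upper}).

The lower bound and the information-theoretic bound both follow from a decorrelation estimate for Gibbs samples (Lemma~\ref{lem:chaos}). It combines rotation invariance with the Hermite expansion used in the study of disorder chaos \cite{Cha}.

\subsection{Notation}

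We set $N=Rd$ and $\|\bm T\|_\inj=\max_{|t|=1}|\langle\bm T,t^{\otimes k}\rangle|$. The symmetrized tensor product is $\odot$. A tensor is \emph{harmonic} if its contraction over two indices vanishes, and $\Pi$ is the orthogonal projection onto harmonic tensors. The elementary facts we need about them are in Lemma~\ref{lem:harm} in the appendix.

For matrices, $\|\cdot\|$ and $\|\cdot\|_1$ are the operator and trace norms. The entrywise product is $\circ$; it preserves positive semidefiniteness by Schur's theorem. For symmetric $X$, the matrices $X_+$ and $X\wedge L$ are defined spectrally, and $\detp X=\det X\cdot\mathbf 1\{X\succ0\}$. Constants $c,C$ never depend on $d$ or $R$.

\section{Expected determinants and the Kac--Rice bound in rank $R$}

This section proves the following statement.

\begin{proposition}[Upper bound]\label{prop:upper}
Under the assumptions of Theorem~\ref{thm:noise}, $\limsup\E\,\Gamma^\chi_{R,\kappa}/\sqrt N\le E_0$.
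\end{proposition}

\subsection{A determinant inequality}

Let $Z=\sum_i\xi_iZ_i$, where the $\xi_i$ are independent standard Gaussians and the $Z_i$ are deterministic real symmetric matrices. Let $v(Z)$ be the norm of the map $\xi\mapsto Z$, from the Euclidean norm to the Frobenius norm. Let $l_i$ be the creation operators on the full Fock space, so that $l_i^*l_j=\delta_{ij}$ and each $l_i^*$ kills the vacuum. The \emph{free model} of $Z$ is $Z_{\rm free}=\sum_iZ_i\otimes(l_i+l_i^*)$.

We use the following consequence of \cite[Theorem~2.8]{BBvH}. For deterministic symmetric $\Lambda$, the Stieltjes transforms at $z$ of the mean spectral measure of $\Lambda-Z$ and of the spectral measure of $\Lambda-Z_{\rm free}$ differ by at most
\begin{equation}\label{eq:free}
v(Z)^2\,\|\E Z^2\|\,(\operatorname{Im}z)^{-5}.
\end{equation}

\begin{lemma}[Expected determinant]\label{lem:det}
Consider a sequence of such matrices $Z$, of size $n\to\infty$, with $\tr Z=0$ almost surely, $\|\E Z^2\|=O(1)$ and $v(Z)\to0$. Suppose that for a fixed $\alpha\in(0,1)$ there are deterministic matrices $\Omega\succeq I$ with
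\[
\tr\Omega=O(n),\qquad \tr\big(\E[Z\Omega Z]-\alpha^3\Omega\big)_+=o(n).
\]
Then, uniformly over deterministic symmetric $\Lambda$,
\[
\log\E\detp(\Lambda-Z)\le\tr\Lambda-n-\tfrac12\E\tr Z^2+o(n).
\]
\end{lemma}

\begin{proof}
Let $\psi(x)=x-1-\log x$. For $\delta\le1/2$, let $\psi_\delta$ equal $\psi$ on $[\delta,\infty)$ and follow the tangent at $\delta$ to the left of $\delta$. This function is nonnegative, convex and $\delta^{-1}$-Lipschitz. It is at most $\psi$ on $(0,\infty)$ and at least $|x|/2-1$ everywhere.

A tilde denotes compression to a deterministic subspace $\mathcal V$. By convexity and nonnegativity, $\tr\psi_\delta(H)\ge\tr\psi_\delta(\tilde H)$, so $\detp H\le\exp(\tr H-n-\tr\psi_\delta(\tilde H))$. Gaussian concentration then gives
\[
\log\E\detp(\Lambda-Z)\le\tr\Lambda-n-\E\tr\psi_\delta(\tilde\Lambda-\tilde Z)+\frac{n\,v(Z)^2}{2\delta^2}.
\]
Fix $\varepsilon>0$. It suffices to find $\mathcal V$, and $\delta$ independent of $n$, such that
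\begin{equation}\label{eq:goal}
\E\tr\psi_\delta(\tilde\Lambda-\tilde Z)\ge\tfrac12\E\tr Z^2-C\varepsilon n-o(n).
\end{equation}
If $\|\Lambda\|_1\ge(2+\|\E Z^2\|)n$, this holds with $\mathcal V=\R^n$ by Jensen's inequality. So assume $\|\Lambda\|_1\le Cn$.

\step{Choice of the subspace.} Round the eigenvalues of $\Omega$ down to powers of $1/\alpha$. The result $\Omega'\succeq I$ satisfies $\E[Z\Omega'Z]\preceq\alpha^2\Omega'+X$, with $X\succeq0$ and $\tr X=o(n)$. Keep the eigenspaces of $\Omega'$ with eigenvalue at most $C/\varepsilon$. Their number is at most some $p=p(\varepsilon,\alpha)$. Intersect each of them with the spectral subspaces $\{X\le\alpha-\alpha^2\}$ and $\{|\Lambda|\le Cp/\varepsilon\}$, and let $\mathcal V$ be the sum of these intersections.

For large $n$ the codimension of $\mathcal V$ is at most $3\varepsilon n$, so $\E\tr\tilde Z^2\ge\E\tr Z^2-C\varepsilon n$. Since $\mathcal V$ is invariant under $\Omega'$, the positive map $\mathcal S(\cdot)=\E[\tilde Z\cdot\tilde Z]$ satisfies $\mathcal S(\tilde\Omega')\preceq\alpha\tilde\Omega'$. Hence $\|\mathcal S^m(I)\|\le C\alpha^m/\varepsilon$ for all $m$.

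\step{The free model.} Let $\mathsf L=\sum_i\tilde Z_i\otimes l_i$. Let $\tau$ be the unnormalized matrix trace tensored with the vacuum state; it is a trace on the algebra generated by $\tilde Z_{\rm free}$ and the constant matrices. We have $\|\mathsf L^m\|^2=\|\mathcal S^m(I)\|$. So there is $\delta\in(0,1/2]$, independent of $n$, such that
\[
H_w:=(1-w\mathsf L^*)(1-w\mathsf L)=I+w^2\mathcal S(I)-w\tilde Z_{\rm free}\succeq\delta\qquad(0\le w\le1).
\]
As $H_w^{-1}=(1-w\mathsf L)^{-1}(1-w\mathsf L^*)^{-1}$ and $\mathsf L^*$ kills the vacuum, $\tau(H_w^{-1}X')=\tr X'$ for every constant matrix $X'$. Expanding $\tau(H_w^{-1}H_w)=\tr I$ gives $\tau(H_w^{-1}\tilde Z_{\rm free})=w\tr\mathcal S(I)$. Therefore $\frac{\mathrm d}{\mathrm dw}\tau(\log H_w)=w\tr\mathcal S(I)$, and
\[
\tau(\psi_\delta(H_1))=\tr\mathcal S(I)-\tfrac12\tr\mathcal S(I)=\tfrac12\E\tr\tilde Z^2 .
\]
The gradient $\psi_\delta'(H_1)=1-H_1^{-1}$ is orthogonal to constant matrices, and $\tilde\Lambda-\tilde Z_{\rm free}-H_1$ is constant. By convexity, $\tau(\psi_\delta(\tilde\Lambda-\tilde Z_{\rm free}))\ge\frac12\E\tr\tilde Z^2$.

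\step{Return to $Z$.} The spectral measures associated with $\tilde\Lambda-\tilde Z$ and $\tilde\Lambda-\tilde Z_{\rm free}$ have bounded second moments, and $\psi_\delta$ has linear growth. By \eqref{eq:free}, the integrals of $\psi_\delta$ against these two measures differ by $o(1)$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{A penalized harmonic field}

We replace the constrained problem by a smooth unconstrained one. Fix a small $\mu>0$. In the rest of this section $c,C$ may depend on $k,\kappa,\mu$. Choose $\gamma\to0$ so slowly that $\chi':=\chi e^{1/\gamma^2}$ is still $o(d/\log d)$.

Let $\W_0=\Pi\W$, let $\W_1,\dots,\W_R$ be independent copies of $\W_0$, and let $\mathbb W=(\W_0,\dots,\W_R)$. For signs $\epsilon_j$ and nonzero vectors $x_j\in\R^d$, define
\begin{align*}
F&=\Big(\sum_j\epsilon_j\Pi x_j^{\otimes k},\ \sqrt\mu\,\epsilon_1\Pi x_1^{\otimes k},\dots,\sqrt\mu\,\epsilon_R\Pi x_R^{\otimes k}\Big),\\
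\pen&=\gamma N\log\Big(1+\frac{\Xi}{\chi R}\Big)+\mu R\log\Big(1+\sum_j|x_j|^{2-d}\Big),\\
\mathcal L&=\sqrt d\,\langle\mathbb W,F\rangle-\tfrac d2|F|^2-\pen .
\end{align*}
Here $\Xi$ is the crowding of the directions $x_j/|x_j|$, and $|F|$ is the Euclidean norm on $\mathcal T^{R+1}$. The last $R$ components of $F$ make the gradient of $\mathcal L$ nondegenerate. The penalty limits the crowding and keeps the $x_j$ away from zero. Note that
\begin{equation}\label{eq:euler}
-\mu N\le\langle x,\nabla\pen\rangle\le0 .
\end{equation}

Let $\mathcal E$ be the event that $\max_j\|\W_j\|_\inj\le C_k\sqrt d$ and $\|\W-\W_0\|_\inj\le d^{1/4}$. For a suitable $C_k$, Lemma~\ref{lem:harm}(ii) and Gaussian concentration give $\P(\mathcal E)\to1$.

\begin{lemma}[Reduction]\label{lem:reduce}
On $\mathcal E$, for large $d$, every maximizer $(\epsilon,x)$ of $\mathcal L$ satisfies
\begin{gather}
E_0\sqrt N\,\Gamma^\chi_{R,\kappa}\le\tfrac d2|F|^2+\tfrac12E_0^2N+C_0\sqrt\mu\,N,\label{eq:reduce}\\
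|F|^2+\sum_j|x_j|^{2k}\le CR,\qquad\min_j|x_j|\ge c,\qquad\Xi\le\chi'R,\label{eq:apriori}
\end{gather}
where $C_0$ depends only on $k$ and $\kappa$.
\end{lemma}

\begin{proof}
Maximizers exist, because $\mathcal L\to-\infty$ when some $|x_j|$ tends to $0$ or $\infty$. Let $\sg$ attain the noise level, and write $E_0\sqrt R\,\sg=\sum_j\beta_jt_j^{\otimes k}$. By \eqref{eq:dec}, $|\beta|^2\le E_0^2R/\kappa^2$. Add components of weight zero until there are exactly $R$. A random choice shows, by \eqref{eq:A}, that this can be done with $\Xi\le2\chi R$.

To each weight with $|\beta_j|<\mu/2$ add $\pm\mu$. A random choice of signs shows that this can be done while moving the tensor by at most $\mu\sqrt R$. With the new weights $\beta_j'$, put $x_j=|\beta_j'|^{1/k}t_j$ and $\epsilon_j=\operatorname{sign}\beta_j'$. At this point, with implied constants depending only on $k$ and $\kappa$,
\begin{gather*}
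\sqrt d\,\langle\mathbb W,F\rangle\ge E_0\sqrt N\,\Gamma^\chi_{R,\kappa}-O(\sqrt\mu+d^{-1/4})N,\\
|F|^2\le(E_0^2+O(\mu))R,\qquad\pen=O(\gamma+\sqrt\mu)N .
\end{gather*}
Thus $\max\mathcal L\ge E_0\sqrt N\,\Gamma^\chi_{R,\kappa}-\frac12E_0^2N-C_0\sqrt\mu N$. At a maximizer $\langle x,\nabla\mathcal L\rangle=0$. Homogeneity and \eqref{eq:euler} then give $\sqrt d\langle\mathbb W,F\rangle\le d|F|^2$, so $\max\mathcal L\le\frac d2|F|^2$. This proves \eqref{eq:reduce}.

Next, $|F|^2\ge\frac\mu2\sum_j|x_j|^{2k}$, so $\langle\mathbb W,F\rangle\le C\sqrt N|F|$ on $\mathcal E$. Since $\max\mathcal L\ge-CN$, a maximizer has $|F|^2\le CR$ and $\pen\le CN$. This gives \eqref{eq:apriori}.
\end{proof}

\paragraph{Coordinates.} Select a maximizer measurably, conjugating the selection rule by an independent uniform element of $O(d)$. Write $\E_*$ for expectation given $\mathcal E$. Under $\E_*$, the law of the maximizer is invariant under a common rotation of the $x_j$. Let $r_j$ be the largest integer power of $2$ not exceeding $|x_j|$, and put
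\[
t_j=x_j/r_j,\qquad b_j=\epsilon_jr_j^k,\qquad u_j=b_jt_j .
\]
In the rest of this section $1\le|t_j|<2$. By \eqref{eq:apriori}, $|b_j|\ge c$ and $|b|^2\le CR$, and $b$ takes at most $(C\log d)^R=e^{o(N)}$ values. For fixed $b$, the vector $u\in\R^N$ is a linear change of coordinates of $x$.

With $D=\operatorname{diag}(b)$, define the positive semidefinite $R\times R$ matrices
\begin{gather*}
Q=(\langle t_i,t_j\rangle)_{ij},\qquad K=(1+\mu\delta_{ij})_{ij},\qquad M=K\circ Q^{\circ(k-2)},\\
A=k\,M\circ Q,\qquad S=k(k-1)D^{-1}MD^{-1}.
\end{gather*}
They have bounded entries, $A\succeq k\mu I$, and $\|M\|_F^2+\|S\|_F^2\le C\chi'R$. The matrices $A$ and $S$ will describe the covariances of the gradient and of the Hessian. We write $[X,X']=\sum_{ij}S_{ij}X_{ij}X'_{ij}$.

\subsection{A full-rank substitute for the Gram matrix}

The Gram matrix $DQD$ of the $u_j$ satisfies $S\circ DQD=(k-1)A$, but it is singular when $R>d$. We construct a well-conditioned matrix that nearly obeys one side of this identity and controls the differential entropy $h(u\mid b)$.

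\begin{proposition}[Substitute Gram matrix]\label{prop:P}
For each fixed $L\ge1$ there is a matrix $P=P(b,u)$, with $L^{-1}I\preceq P\preceq2LI$, such that
\begin{subequations}
\begin{align}
\tfrac2d\,h(u\mid b)&\le R\log\tfrac{2\pi e}d+\E_*\log\det P+CR/L+o(R),\label{eq:Pa}\\
\E_*\tr\big(S\circ P-(1+C/L)(k-1)A\big)_+&=o(R),\label{eq:Pb}\\
\E_*\tr AP&\le k\,\E_*|F|^2+CR/L+o(R),\label{eq:Pc}\\
\E_*\big(2(k-1)\tr AP-[P,P]\big)&\le k(k-1)\,\E_*|F|^2+CR/L+o(R).\label{eq:Pd}
\end{align}
\end{subequations}
The constant $C$ does not depend on $L$.
\end{proposition}

\begin{proof}
By \eqref{eq:A} we can choose an integer $n=o(d)$ and a level $\ell$ with
\begin{equation}\label{eq:scales}
\chi'+Rn^{2-k}\ll\ell\ll n/\log d .
\end{equation}
Split $\{1,\dots,d\}$ into blocks $I_1,\dots,I_{k-1}$ of size $n$ and a remainder $I_k$. For a set $I$ of coordinates let $Q^I_{ij}=\frac d{|I|}\sum_{a\in I}t_{ia}t_{ja}$, and write $Q^{(l)}=Q^{I_l}$. Let $\mathcal F$ be generated by $b$ and by the coordinates of the $t_j$ outside $I_k$. Define the $\mathcal F$-measurable matrices
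\begin{gather*}
\Sigma=\E_*[Q^{(k)}\mid\mathcal F],\qquad P_1=(D\Sigma D)\wedge L,\qquad\Sigma_1=D^{-1}P_1D^{-1},\qquad P=P_1+L^{-1}I,\\
M_0=K\circ Q^{(1)}\circ\dots\circ Q^{(k-2)},\qquad\hat M=M_0\wedge\ell .
\end{gather*}
Then $0\preceq\Sigma_1\preceq\Sigma$, $\|\Sigma_1\|\le CL$, $\Sigma_{jj}\le5$ and $\tr D\Sigma D\le CR$.

\step{Entropy.} Regard $u$ as a $d\times R$ matrix. Given $\mathcal F$, each row in $I_k$ has second moment matrix $D\Sigma D/d$. The other $o(d)$ rows have mean squared norm at most $CR/d$. Apply the chain rule, and bound the entropy of each row by that of a Gaussian vector. Since $\log\det D\Sigma D\le\log\det P+\tr(D\Sigma D)/L$ and $|\log\det P|\le R\log2L$, we obtain \eqref{eq:Pa}.

\step{Approximation.} Let $\Delta_{ij}=|\Sigma_{ij}-Q_{ij}|+\sum_l|Q^{(l)}_{ij}-Q_{ij}|$. By rotation invariance, polarization and the concentration of Beta variables, $Q^{(l)}_{ij}-Q_{ij}$ has $L^p$ norm at most $C\sqrt{p/n}$ for $2\le p\le n$. The same holds for $\Delta_{ij}$, because $\Sigma-Q^{(1)}=\E_*[Q^{(k)}-Q^{(1)}\mid\mathcal F]$. Taking $p=\log d$ shows that $\max_{ij}\Delta_{ij}=O(\sqrt{\log d/n})$ in every fixed $L^p$. Hence, by \eqref{eq:scales},
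\begin{gather*}
\E_*\sum_{ij}\Delta_{ij}^2(|Q_{ij}|+\Delta_{ij})^{2k-4}\le CR\Big(\frac{\chi'\log d}n+\frac R{n^{k-1}}\Big)=o(R),\\
\E_*\tr(M_0-\hat M)\le\frac{\E_*\|M_0\|_F^2}\ell\le\frac{CR(\chi'+Rn^{2-k})}\ell=o(R).
\end{gather*}
The first line gives $\E_*\|M\circ Q-M_0\circ\Sigma\|_F^2=o(R)$. We also have $\|(M-M_0)\circ\Sigma_1\|_F\le CL\sqrt R\max_{ij}|(M-M_0)_{ij}|$, whose mean is $o(\sqrt R)$. By the second line, the positive semidefinite matrices $(M_0-\hat M)\circ\Sigma$ and $(M_0-\hat M)\circ\Sigma_1$ have mean trace $o(R)$. Therefore
\begin{equation}\label{eq:approx}
\E_*\|M\circ Q-\hat M\circ\Sigma\|_1+\E_*\|M\circ\Sigma_1-\hat M\circ\Sigma_1\|_1=o(R).
\end{equation}
Now $S\circ P_1=k(k-1)M\circ\Sigma_1$, while $\hat M\circ\Sigma_1\preceq\hat M\circ\Sigma$ and $S\circ I\preceq CA$. So \eqref{eq:approx} implies \eqref{eq:Pb}.

\step{An operator inequality.} We claim that there is a random variable $\omega\ge0$ with $\E_*\omega\to0$ and
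\begin{equation}\label{eq:op}
\hat M\circ Q^{(k)}\preceq(1+o(1))\,\hat M\circ Q^{(k-1)}+\omega I .
\end{equation}
Let $\bar Q=Q^{I_{k-1}\cup I_k}$, so that $Q^{(k)}\preceq(1+o(1))\bar Q$. Condition on $b$, on the first $k-2$ blocks and on $\bar Q$. This fixes $\hat M$ and $\bar X:=\hat M\circ\bar Q$. With $m=n+|I_k|$, the matrix $Q^{(k-1)}$ is then distributed as $\frac mnT^\top\mathsf PT$. Here $T$ is a fixed $m\times R$ matrix with $T^\top T=\bar Q$, and $\mathsf P$ is a uniform projection of rank $n$ in $\R^m$.

If $G$ is an $m\times n$ standard Gaussian matrix, the conditional mean of $GG^\top$ given its range is $m$ times the projection onto that range. So, to bound the mean of a convex function of $Q^{(k-1)}$, we may replace $Q^{(k-1)}$ by $\frac1n\sum_{a\le n}\xi_a\xi_a^\top$ with independent $\xi_a\sim\mathcal N(0,\bar Q)$. The matrices $X_a=\hat M\circ\xi_a\xi_a^\top\succeq0$ have mean $\bar X$, and $\|\bar X\|\le5\ell$. Wick's formula gives
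\[
\E X_a^2=\big(\hat M\operatorname{diag}(\bar Q)\hat M\big)\circ\bar Q+2\bar X^2\preceq15\ell\bar X .
\]
Put $\delta=\sqrt{\ell\log d/n}\to0$ and $\theta=\delta/(8\ell)$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\log\E e^{-\theta X_a}\preceq-\theta(1-\delta)\bar X$. Lieb's concavity theorem, in the form $\E\tr e^{H+X}\le\tr e^{H+\log\E e^X}$ \cite{Tropp1}, yields
\[
\E\tr\exp\Big(n\theta(1-\delta)\bar X-\theta\sum_aX_a\Big)\le R .
\]
So the positive part of the largest eigenvalue of $(1-\delta)\bar X-\hat M\circ Q^{(k-1)}$ has mean at most $\log(R+1)/(n\theta)=O(\delta)$. This proves \eqref{eq:op}.

\step{Comparison with $|F|^2$.} Define
\[
\{X,X'\}=b^\top(\hat M\circ X\circ X')b=\tr\big((\hat M\circ X)DX'D\big).
\]
This symmetric bilinear form is $\mathcal F$-measurable and is nonnegative on pairs of positive semidefinite matrices. By the definition of $\Sigma$ and by \eqref{eq:op},
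\[
\E_*\{\Sigma,\Sigma\}=\E_*\{Q^{(k)},\Sigma\}\le(1+o(1))\,\E_*\{Q^{(k-1)},\Sigma\}+o(R).
\]
Since $Q^{(k-1)}$ is $\mathcal F$-measurable and $\hat M\preceq M_0$,
\[
\E_*\{Q^{(k-1)},\Sigma\}=\E_*\{Q^{(k-1)},Q^{(k)}\}\le\E_*\,b^\top(K\circ Q^{(1)}\circ\dots\circ Q^{(k)})b .
\]
The projection $\Pi$ does not change entries with distinct indices. So the last quantity is $d^k$ times the average of $\E_*|F_{i_1\dots i_k}|^2$ over $I_1\times\dots\times I_k$, where $F_{i_1\dots i_k}\in\R^{R+1}$. By invariance, all $(1-o(1))d^k$ entries with distinct indices have the same mean square. We conclude that
\begin{equation}\label{eq:budget}
\E_*\{\Sigma,\Sigma\}\le\E_*|F|^2+o(R).
\end{equation}
Because $\Sigma-\Sigma_1\succeq0$, both $\{\Sigma,\Sigma_1\}$ and $2\{\Sigma,\Sigma_1\}-\{\Sigma_1,\Sigma_1\}$ are at most $\{\Sigma,\Sigma\}$. By \eqref{eq:approx}, $\tr AP_1=k\{\Sigma,\Sigma_1\}$ and $[P_1,P_1]=k(k-1)\{\Sigma_1,\Sigma_1\}$ up to errors of mean size $o(R)$. Finally $\tr AP\le\tr AP_1+CR/L$ and $[P,P]\ge[P_1,P_1]$. So \eqref{eq:budget} gives \eqref{eq:Pc} and \eqref{eq:Pd}.
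\end{proof}

\subsection{The Kac--Rice integrand}

For fixed $b$, take derivatives with respect to $u$, and let $J$ be the Jacobian of $F$. The last $R$ components of $F$ and Lemma~\ref{lem:harm} give $J^\top J\succeq\mu I$. So $\nabla\mathcal L$ is a smooth nondegenerate Gaussian field. Its zeros are almost surely nondegenerate, and the local maxima of $\mathcal L$ have intensity
\[
\KR(b,u)=p_{\nabla\mathcal L(u)}(0)\;\E\big[\detp(-\nabla^2\mathcal L(u))\,\big|\,\nabla\mathcal L(u)=0\big]
\]
by the Kac--Rice formula \cite[Chapter~6]{AW}. The density of the selected maximizer given $\mathcal E$ is at most $\KR/\P(\mathcal E)$. Take logarithms and expectations. Since $b$ has entropy $o(N)$,
\begin{equation}\label{eq:entropyKR}
0\le h(u\mid b)+\E_*\log\KR(b,u)+o(N).
\end{equation}

\begin{proposition}[Bound on the integrand]\label{prop:KR}
Fix $g\in(0,1)$, and then fix $L$ so large that $(1+C/L)g^2<1$, with $C$ as in \eqref{eq:Pb}. Let
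\[
V=\frac g{\sqrt{k-1}}A^{-1/2}\big(A^{1/2}PA^{1/2}\big)^{1/2}A^{-1/2},\qquad\text{so that}\quad(k-1)VAV=g^2P .
\]
Then
\[
\tfrac2d\,\E_*\log\KR\le R\log\tfrac d{2\pi}-2R+\E_*\big(2\tr VA-[V,V]-|F|^2-\log\det VAV\big)+2\mu R+o(R).
\]
\end{proposition}

\begin{proof}
In this proof constants may also depend on $L$ and $g$. The equation for $V$ gives $\|V\|\le C$ and $\tr V^{-2}\le C\tr A\le CR$. Fix a point $(b,u)$ satisfying \eqref{eq:apriori}. All estimates are uniform in this point. For an $R\times R$ matrix $X$, write $\underline X=X\otimes I_d$.

\step{The gradient.} If $\Pi$ is omitted from $F$, Lemma~\ref{lem:harm}(iv) shows that the $(i,j)$ block of $J^\top J$ is $A_{ij}I_d+k(k-1)M_{ij}t_jt_i^\top$. Restoring $\Pi$ subtracts a positive semidefinite matrix of trace $O(R)$. Since $\|M\|_F^2=o(N)$, we get
\begin{equation}\label{eq:JJ}
\|J^\top J-\underline A\|_1=o(N),\qquad\log\det J^\top J=d\log\det A+o(N).
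\end{equation}
The second estimate uses that both matrices dominate $\mu I$.

Now $\nabla\mathcal L=\sqrt dJ^\top\mathbb W-w$, where $w=dJ^\top F+\nabla\pen$. From $Ju=kF$ and \eqref{eq:euler},
\[
\frac1{2d}w^\top(J^\top J)^{-1}w\ge\frac1k\langle w,u\rangle-\frac d{2k^2}|Ju|^2\ge\frac d2|F|^2-\mu N .
\]
Consequently
\begin{equation}\label{eq:grad}
\tfrac2d\log p_{\nabla\mathcal L(u)}(0)\le-R\log(2\pi d)-\log\det A-|F|^2+2\mu R+o(R).
\end{equation}

\step{The trace of the Hessian.} For $\mathbb T=(\bm T_0,\dots,\bm T_R)\in\mathcal T^{R+1}$, let $\mathcal B(\mathbb T)$ be the block diagonal matrix with blocks
\[
\frac{k(k-1)}{b_j\sqrt d}\,(\bm T_0+\sqrt\mu\,\bm T_j)(t_j,\dots,t_j,\cdot,\cdot),\qquad1\le j\le R .
\]
Then $-\nabla^2\mathcal L=dH$, where
\[
H=J^\top J+d^{-1}\nabla^2\pen-\mathcal B(\mathbb W-\sqrt dF).
\]
For a tuple of harmonic tensors every block is traceless, so $\tr\underline V\mathcal B(\mathbb T)=0$. This is the reason for the projection $\Pi$.

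To treat the penalty, let $\mathcal D=\sum_{ij}V_{ij}\nabla_{u_i}\cdot\nabla_{u_j}$. Since $V\succeq0$, we have $\mathcal D\log(1+f)\le\mathcal Df/(1+f)$ for $f\ge0$. Also $\mathcal D|x_j|^{2-d}=0$. Let $c_{ij}$ be the cosine of the angle between $u_i$ and $u_j$, and let $m=2k-4$. For $i\ne j$, differentiation gives
\[
\nabla_{u_i}\cdot\nabla_{u_i}c_{ij}^m\le Cc_{ij}^{m-2}\le Cd\,(c_{ij}^m+d^{2-k}),\qquad|\nabla_{u_i}\cdot\nabla_{u_j}c_{ij}^m|\le Cd\,|c_{ij}|^{m-1}.
\]
The matrix $(c_{ij}^{k-2})$ has trace $R$ and rank at most $d^{k-2}$, so $\Xi\ge\max(R,R^2d^{2-k})$. Moreover $\sum_{ij}|V_{ij}||c_{ij}|^{m-1}\le\|V\|_F\sqrt\Xi\le C\Xi$. Hence $\mathcal D\Xi\le Cd\,\Xi$ and $d^{-1}\mathcal D\,\pen\le C\gamma N$. Together with \eqref{eq:JJ}, this gives the deterministic bound
\begin{equation}\label{eq:trace}
\tr\underline VH\le d\tr VA+o(N).
\end{equation}

\step{The covariance of the Hessian.} Let $\mathbb G$ be a standard Gaussian vector of $\mathcal T^{R+1}$, and let $B=\mathcal B(\mathbb G)$, with blocks $B_j$. Lemma~\ref{lem:harm}(iv) gives
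\[
\E B_iB_j=\frac{d+k-1}d\cdot\frac{k(k-1)K_{ij}}{b_ib_j}\Big(Q_{ij}^{k-2}I_d+(k-2)Q_{ij}^{k-3}t_jt_i^\top\Big).
\]
This is within $O(1)$ of $S_{ij}I_d$ in Frobenius norm. Therefore, for $\|X\|\le C$,
\begin{equation}\label{eq:var}
\|\E B^2\|\le C,\qquad\big\|\E[B\underline XB]-\underline{S\circ X}\big\|_1=o(N).
\end{equation}
Extending $\mathcal B$ to unsymmetrized tensors shows that $\mathcal B\mathcal B^*\preceq\frac{k(k-1)}dS\otimes I_{d^2}$. So the fourth powers of the singular values of $\mathcal B$ sum to at most $C\|S\|_F^2=o(N)$.

Restrict $\mathcal B$ to harmonic tuples. Among these, let $\mathcal N$ be the orthogonal complement of the range of $J$ and of the top $N$ right singular vectors. Let $B'$ be the image under $\mathcal B$ of the projection of $\mathbb W$ onto $\mathcal N$. Then $v(B')\to0$.

In law, $B$ is the sum of $B'$ and an independent centred matrix $B''$. The non-harmonic directions contribute $O(R)$ to $\E\|B''\|_F^2$, by Lemma~\ref{lem:harm}(i). The other removed directions number at most $2N$ and contribute $o(N)$, by Cauchy--Schwarz. Hence \eqref{eq:var} also holds for $B'$.

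\step{The determinant.} Condition on the component of $\mathbb W$ orthogonal to $\mathcal N$. It determines $\nabla\mathcal L(u)$ and is independent of $B'$. We can then write
\[
\underline V^{1/2}H\underline V^{1/2}=\Lambda-Z,\qquad Z=\underline V^{1/2}B'\underline V^{1/2},
\]
where $\Lambda$ is fixed, $\tr Z=0$, and $\tr\Lambda$ obeys \eqref{eq:trace}. We have $v(Z)\to0$, $\|\E Z^2\|\le C$ and $\E\tr Z^2=d[V,V]+o(N)$.

Let $\Omega=\underline V^{-1/2}\underline P\,\underline V^{-1/2}$. Then $\Omega\succeq cI$, $\tr\Omega\le CN$, and $(k-1)\underline V^{1/2}\underline A\,\underline V^{1/2}=g^2\Omega$. By \eqref{eq:Pb}, \eqref{eq:var} and Markov's inequality,
\[
\tr\big(\E[Z\Omega Z]-(1+C/L)g^2\Omega\big)_+=o(N)
\]
uniformly on a set of points $(b,u)$ that contains the maximizer with probability $1-o(1)$. On this set, Lemma~\ref{lem:det} applies to a multiple of $\Omega$ and gives
\[
\tfrac1d\log\E[\detp H\mid\nabla\mathcal L(u)=0]\le\tr VA-R-\log\det V-\tfrac12[V,V]+o(R).
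\]
Off this set the same bound holds without the term $-\frac12[V,V]$, by $\log x\le x-1$ and \eqref{eq:trace}. That term is $O(R)$, so the exceptional set costs $o(R)$ on average. Combining this with \eqref{eq:grad} and $\det(dH)=d^N\det H$ completes the proof.
\end{proof}

\subsection{Reduction to the rank-one complexity}\label{sub:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Consider any subsequence along which $\E_*|F|^2/R$ has a limit $E^2$ with $E>E_\infty$. We show that $\Theta(E)\ge-\mu$. Take $g\in(0,1)$ as in \eqref{eq:Theta} and let $y=g+1/g$, so that $kE^2=(k-1)y^2$. We write $\lesssim$ for an inequality that holds up to $CR/L+o(R)$, with $C$ independent of $L$.

Insert \eqref{eq:Pa} and Proposition~\ref{prop:KR} into \eqref{eq:entropyKR}. The determinants cancel by the choice of $V$, leaving
\begin{equation}\label{eq:master}
0\lesssim R\Big(\log\frac{k-1}{g^2}-1-E^2+2\mu\Big)+\E_*\big(2\tr VA-[V,V]\big).
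\end{equation}

\step{A trace inequality.} Since $S\succeq0$, there are diagonal matrices $D_a$ with $S\circ X=\sum_aD_aXD_a$. For symmetric $X$, apply $\tr T^2+\|T\|_F^2\ge0$ to $T=P^{-1/2}XD_aP^{1/2}$ and sum over $a$. This gives
\[
[X,X]+[XP^{-1}X,P]\ge0 .
\]
Take $X=V-\eta P$ with $\eta=g/((k-1)y)$. After expansion, the inequality reads
\[
-[V,V]\le[U,P]-2\eta^2[P,P],\qquad U=(V-2\eta P)P^{-1}(V-2\eta P)\succeq0 .
\]
For fixed $L$ the norm of $U$ is bounded, and
\[
(k-1)\tr UA=g^2R-\frac{4g}y\tr VA+4\eta^2(k-1)\tr AP .
\]
By \eqref{eq:Pc}, the mean of this quantity is at most $CR$. So \eqref{eq:Pb} gives $\E_*[U,P]\lesssim(k-1)\E_*\tr UA$. Then \eqref{eq:Pd}, with $2\eta^2k(k-1)E^2=2g^2$, yields
\begin{equation}\label{eq:ward}
-\E_*[V,V]\lesssim3g^2R-\frac{4g}y\,\E_*\tr VA .
\end{equation}

\step{Conclusion.} By Cauchy--Schwarz and \eqref{eq:Pc},
\[
\E_*\tr VA=\frac g{\sqrt{k-1}}\,\E_*\tr(A^{1/2}PA^{1/2})^{1/2}\le g\Big(\frac{R\,\E_*\tr AP}{k-1}\Big)^{1/2}\lesssim gyR .
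\]
Since $2-4g/y>0$, this and \eqref{eq:ward} give $\E_*(2\tr VA-[V,V])\lesssim(2gy-g^2)R=(2+g^2)R$. Substitute in \eqref{eq:master}, let $d\to\infty$ and then $L\to\infty$. By \eqref{eq:Theta} we obtain $2\Theta(E)+2\mu\ge0$.

Thus $\limsup\E_*|F|^2/R\le E_\mu^2$, where $\Theta(E_\mu)=-\mu$. By \eqref{eq:red}, the complement of $\mathcal E$ contributes $o(\sqrt N)$ to the mean noise level. So \eqref{eq:reduce} gives
\[
E_0\limsup\E\,\Gamma^\chi_{R,\kappa}/\sqrt N\le\tfrac12E_\mu^2+\tfrac12E_0^2+C_0\sqrt\mu .
\]
As $\mu\to0$ we have $E_\mu\to E_0$, and the proposition follows.
\end{proof}

\section{Statistical analysis of overcomplete Tensor PCA}

We use two facts about the rank-one model $\Y'=s\sqrt d\,t^{\otimes k}+\W$ with $t$ uniform \cite{JLM}; see also \cite{Les}:
\begin{equation}\label{eq:JLM}
\frac1{\sqrt d}\max_{|x|=1}\langle\Y',x^{\otimes k}\rangle\to\mathsf m(s)\ \text{ in probability},\qquad
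\E\big\|\E[t^{\otimes k}\mid\Y']\big\|_F^2\to q(s)^k .
\end{equation}
The first holds for all $s\ge0$ and the second for $s\ne s_c$. Until Section~\ref{sub:final} we assume only $R=o(d^{k-1})$.

\subsection{Decorrelation of Gibbs samples}

We couple the model \eqref{eq:spiked} with $R$ rank-one models. Fix $s\ge0$, $\rho\in(0,1)$ and $\beta\ge0$; constants may depend on them. With independent copies $\bm Z_j$ of $\W$, put
\[
\Y_j=\frac s\rho\sqrt d\,\bv_j+\rho\W+\sqrt{1-\rho^2}\,\bm Z_j .
\]
Then
\begin{equation}\label{eq:split}
\Y-\rho\Y_j=s\sqrt d\sum_{i\ne j}\bv_i+\sqrt{1-\rho^2}\Big(\sqrt{1-\rho^2}\,\W-\rho\bm Z_j\Big)\quad\text{is independent of }(\bv_j,\Y_j).
\end{equation}
Given all these variables, draw $\hat\bv_j=\pm\hat t_j^{\otimes k}$ independently from the Gibbs measures proportional to $e^{\beta\sqrt d\langle\Y_j,\bv\rangle}\pi(\mathrm d\bv)$. Given $\W$ alone, the $\hat\bv_j$ are independent and identically distributed.

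The group $\mathsf G=O(d)\times\{\pm1\}$ acts orthogonally on $\mathcal T$, and it acts transitively on the support of $\pi$.

\begin{lemma}[Chaos estimate]\label{lem:chaos}
Let $\phi$ be a $\mathsf G$-equivariant map from the support of $\pi$ to the unit ball of an orthogonal representation of $\mathsf G$. Suppose that $\E\langle\phi(\bv),\phi(\bv')\rangle^2\le Cd^{-2a}$ for independent $\bv,\bv'\sim\pi$ and a fixed $a$. Then, for each fixed $m_0\ge0$, the Wiener chaos components of order at least $m_0$ of $\E[\phi(\hat\bv_1)\mid\W]$ have total squared $L^2$ norm $O(d^{-a-m_0(k-2)/2})$.
\end{lemma}

\begin{proof}
Let $f(\bm T)$ be the Gibbs mean of $\phi$ when $\Y_1$ is replaced by $\frac s\rho\sqrt d\,\bv_1+\bm T$, averaged over $\bv_1$. The conditional expectation is the Ornstein--Uhlenbeck transform of $f$. Its component of order $m$ therefore has squared norm $\rho^{2m}|\E\nabla^mf(\W)|^2/m!$. Since $|f|\le1$, the orders $m>\log^2d$ contribute at most $\rho^{2\log^2d}$, which is smaller than any power of $d$.

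Differentiating a Gibbs average over $p$ replicas inserts the factor $\beta\sqrt d\,(\bv^1+\dots+\bv^p-p\bv^{p+1})$. So $\E\nabla^mf(\W)$ is a signed mixture, of total mass at most $(2\beta\sqrt d)^mm!$, of tensors $\phi(\bm w_0)\otimes\bm w_1\otimes\dots\otimes\bm w_m$ with all $\bm w_i$ in the support of $\pi$. It is also $\mathsf G$-invariant, so each of these tensors may be replaced by its average over $\mathsf G$. By H\"older's inequality, the squared norm of that average is
\[
\int_{\mathsf G}\langle\phi(\bm w_0),\phi(o\bm w_0)\rangle\prod_{i=1}^m\langle\bm w_i,o\bm w_i\rangle\,\mathrm do\le Cd^{-a}\big(\E\langle\bv,\bv'\rangle^{2m}\big)^{1/2}\le Cd^{-a}\Big(\frac{2km}d\Big)^{km/2}.
\]
The component of order $m$ thus has squared norm at most $Cd^{-a}(Cm^{1+k/2}d^{1-k/2})^m$. As $k\ge3$, the sum over $m_0\le m\le\log^2d$ is $O(d^{-a-m_0(k-2)/2})$.
\end{proof}

\begin{lemma}[Near orthonormality]\label{lem:ortho}
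We have
\begin{equation}\label{eq:pair}
0\le\E\langle\hat\bv_1,\hat\bv_2\rangle\le Cd^{1-k},\qquad\E\,\Xi(\hat t)\le R+CR^2d^{2-k}.
\end{equation}
Moreover $\lambda_{\min}((\langle\hat t_i,\hat t_j\rangle^k)_{ij})\to1$ and $\|\sum_j\hat\bv_j\|_F^2/R\to1$ in probability.
\end{lemma}

\begin{proof}
\step{Moments.} By conditional independence, $\E\langle\phi(\hat\bv_1),\phi(\hat\bv_2)\rangle=\E|\E[\phi(\hat\bv_1)\mid\W]|^2$. Apply Lemma~\ref{lem:chaos} to $\phi(\bv)=\bv$, which has mean zero, with $a=k/2$ and $m_0=1$. Apply it also to $\phi(\pm t^{\otimes k})=t^{\otimes(2k-4)}$, with $a=k-2$ and $m_0=0$. This proves \eqref{eq:pair}.

Let $\bm h_j=\Pi\hat\bv_j$. By Lemma~\ref{lem:harm}(iii), the map $\phi(\bv)=(\Pi\bv)^{\otimes2p}$ satisfies the hypothesis with $a=kp$. Hence
\begin{equation}\label{eq:mom}
\E\langle\bm h_1,\bm h_2\rangle^{2p}\le C_pd^{-kp}.
\end{equation}
The operator $\Phi=\E[\bm h_1\otimes\bm h_1\mid\W]$ is an even function of $\W$. The case $p=1$, $m_0=2$ therefore gives $\E\|\Phi-\E\Phi\|_F^2\le Cd^{2-2k}$. Since $\hat\bv_1\sim\pi$, Lemma~\ref{lem:harm}(iii) gives $\|\E\Phi\|\le Cd^{-k}$. So $R\|\Phi\|\to0$ in probability.

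\step{The Gram matrix.} Let $\mathsf H$ have columns $\bm h_j$. Up to conjugation by signs, the matrix $(\langle\hat t_i,\hat t_j\rangle^k)$ dominates $\mathsf H^\top\mathsf H$, whose diagonal entries are $1-O(1/d)$. Let $\zeta$ be the conditional mean, given $\W$, of the norm of the off-diagonal part of $\mathsf H^\top\mathsf H$. Splitting the indices at random into two sets gives $\zeta\le4\E[\|\mathsf H^\top\mathsf H'\|\mid\W]$, where $\mathsf H'$ is a conditionally independent copy of $\mathsf H$.

Independent random vectors $y_j\in\R^R$ satisfy \cite{Tropp2}
\[
\E\Big\|\sum_jy_jy_j^\top\Big\|\le2\Big\|\sum_j\E y_jy_j^\top\Big\|+C\log(2R)\,\E\max_j|y_j|^2 .
\]
Apply this to $y_j=\mathsf H^\top\bm h_j'$, given $\W$ and $\mathsf H$. We get
\[
\zeta^2\le32R\|\Phi\|(1+\zeta)+C\log d\;\E\big[\max_j|y_j|^2\mid\W\big].
\]
By \eqref{eq:mom} with $p=2k$, $\E\max_j|y_j|^2\le CR^{1+1/p}d^{-k}\le Cd^{-1/2}$. So $\zeta\to0$ in probability, and the smallest eigenvalue tends to $1$.

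Finally, $\|\sum_j\hat\bv_j\|_F^2/R$ is at least this eigenvalue, and by \eqref{eq:pair} its mean is at most $1+o(1)$. It therefore tends to $1$ in probability.
\end{proof}

\subsection{A feasible competitor and the information-theoretic baseline}

\begin{proposition}[Lower bound on the likelihood]\label{prop:lower}
Fix $\kappa\in(0,1)$ and $s\ge0$. Let $R=o(d^{k-1})$ and $\chi\gg1+Rd^{2-k}$, where $\chi=\infty$ is allowed. Then $\P\{\hat\lambda\ge(\mathsf m(s)-\varepsilon)\sqrt N\}\to1$ for every $\varepsilon>0$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:ortho} and Markov's inequality, the normalized sum of the $\hat\bv_j$ belongs to $\mathcal C^\chi_{R,\kappa}$ with probability tending to one, and the normalizing factor is asymptotic to $\sqrt R$. It remains to bound the average of the $\langle\Y,\hat\bv_j\rangle/\sqrt d$ from below.

By \eqref{eq:split}, $\E\langle\Y-\rho\Y_j,\hat\bv_j\rangle^2\le1+CRd^{1-k}=O(1)$. By Jensen's inequality, the Gibbs mean of $\langle\Y_j,\bv\rangle$ is at least
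\[
\frac1{\beta\sqrt d}\log\int e^{\beta\sqrt d\langle\Y_j,\bv\rangle}\pi(\mathrm d\bv)\ge(1-C_k\delta)\|\Y_j\|_\inj-\frac{\sqrt d}\beta\log\frac6\delta .
\]
Here we restricted the integral to a cap of radius $\delta\in(0,1)$ around a maximizer.

We always have $\langle\Y_j,\hat\bv_j\rangle\le\|\Y_j\|_\inj$. Also $\E\|\Y_j\|_\inj=O(\sqrt d)$, and \eqref{eq:JLM} bounds $\|\Y_j\|_\inj/\sqrt d$ below by $\mathsf m(s/\rho)-o(1)$ in probability. Taking $\delta$ small and then $\beta$ large therefore makes
\[
\limsup_{d\to\infty}\E\Big(\rho\,\mathsf m(s/\rho)-\frac1{R\sqrt d}\sum_j\langle\Y,\hat\bv_j\rangle\Big)_+
\]
arbitrarily small. Apply Markov's inequality and let $\rho\to1$.
\end{proof}

\begin{proposition}[Best achievable correlation]\label{prop:bayes}
Let $R=o(d^{k-1})$ and $s\ne s_c$. Every sequence of unit-norm estimators satisfies
\[
\limsup\E\Big\langle R^{-1/2}\sum_j\bv_j,\ \tilde\sg(\Y)\Big\rangle\le q(s)^{k/2}.
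\]
\end{proposition}

\begin{proof}
Take $\rho$ with $s/\rho\ne s_c$, and take $\beta=s/\rho$. The $j$th Gibbs measure is then the posterior law of $\bv_j$ given $\Y_j$. Let $\bm m_j$ be its mean. By \eqref{eq:split}, $\bm m_j=\E[\bv_j\mid\Y_j,\Y]$, so $\E\langle\bv_j,\tilde\sg\rangle=\E\langle\bm m_j,\tilde\sg\rangle$. By Cauchy--Schwarz, the square of the expectation in the statement is at most
\[
\frac1R\E\Big\|\sum_j\bm m_j\Big\|_F^2=\E\|\bm m_1\|_F^2+(R-1)\E\langle\hat\bv_1,\hat\bv_2\rangle\le q(s/\rho)^k+o(1).
\]
We used \eqref{eq:pair}, \eqref{eq:JLM}, and the fact that revealing the sign of $\bv_1$ can only increase $\E\|\bm m_1\|_F^2$. Now let $\rho\to1$.
\end{proof}

\subsection{Proofs of the main theorems}\label{sub:final}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
The noise level is nonnegative. Its mean is therefore given by Proposition~\ref{prop:upper} together with Proposition~\ref{prop:lower} at $s=0$. It is a $1$-Lipschitz function of $\W$, so the tail bound follows from Gaussian concentration.
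\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mle}]
Let $\bm S=R^{-1/2}\sum_j\bv_j$. The variable $\|\bm S\|_F^2$ has mean $1$ and variance $O(d^{-k})$, so $\bm S-\sg^\star\to0$ in $L^2$. The random function
\[
\mathsf m_d(s)=\hat\lambda/\sqrt N=\max_{\sg\in\mathcal C^\chi_{R,\kappa}}\big\langle s\bm S+N^{-1/2}\W,\sg\big\rangle
\]
is nonnegative and convex. If $\hat\sg_s$ is the profile MLE at strength $s$, then $\langle\bm S,\hat\sg_s\rangle$ is a subgradient at $s$. Hence
\[
\E\,\mathsf m_d(s)=\E\,\Gamma^\chi_{R,\kappa}/\sqrt N+\int_0^s\E\langle\bm S,\hat\sg_z\rangle\,\mathrm dz .
\]
The integrand is at most $1$. Propositions~\ref{prop:upper} and~\ref{prop:bayes} and Fatou's lemma give $\limsup\E\,\mathsf m_d(s)\le\mathsf m(s)$. Together with Proposition~\ref{prop:lower}, this shows that $\mathsf m_d(s)\to\mathsf m(s)$ in probability for every $s\ge0$.

If $s>0$ and $s\ne s_c$, the limit $\mathsf m$ is differentiable at $s$. Bounding the subgradient between left and right difference quotients gives $\langle\bm S,\hat\sg_s\rangle\to\mathsf m'(s)=q(s)^{k/2}$ in probability. Both statements about the error now follow from $\|\sg-\sg^\star\|_F^2=2-2\langle\sg,\sg^\star\rangle$ for unit $\sg$, the second one by Proposition~\ref{prop:bayes}.
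\end{proof}

\appendix
\section{A technical lemma}

\begin{lemma}[Harmonic tensors]\label{lem:harm}
Let $k$ be fixed.
\begin{enumerate}
\item[\textup{(i)}] For unit vectors $w_i$, $\|(I-\Pi)(w_1\odot\dots\odot w_k)\|_F^2\le k^2/(2d)$. For every $\bm T\in\mathcal T$, the tensors $\bm T$ and $\Pi\bm T$ have the same entries at distinct indices.
\item[\textup{(ii)}] $\E\|\Pi\W\|_\inj=O(\sqrt d)$ and $\E\|\W-\Pi\W\|_\inj=O(1)$.
\item[\textup{(iii)}] If $\bm T$ is harmonic and $t$ is uniform on the sphere, then $\|\langle\bm T,t^{\otimes k}\rangle\|_{L^p}\le C_pd^{-k/2}\|\bm T\|_F$ for $p\ge2$.
\item[\textup{(iv)}] For $m\ge2$, vectors $x,y,w,w'$, symmetric tensors $\bm T,\bm T'$ of order $k-1$, and an orthonormal basis $(e_a)$,
\begin{align*}
m\langle x^{\otimes(m-1)}\odot w,\,y^{\otimes(m-1)}\odot w'\rangle&=\langle x,y\rangle^{m-1}\langle w,w'\rangle+(m-1)\langle x,y\rangle^{m-2}\langle w,y\rangle\langle x,w'\rangle,\\
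\sum_a\langle\bm T\odot e_a,\bm T'\odot e_a\rangle&=\frac{d+k-1}k\langle\bm T,\bm T'\rangle .
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Identify a symmetric tensor $\bm T$ of order $m$ with the polynomial $\langle\bm T,x^{\otimes m}\rangle$. For the inner products $m!\langle\cdot,\cdot\rangle$, multiplication by $x_a$ is adjoint to $\partial_a$.

(i) Let $\mathrm{Tr}$ be contraction over two indices. On polynomials of degree $k$ it is the Laplacian $\Delta$ divided by $k(k-1)$, and its Frobenius adjoint is multiplication by $|x|^2$. In degree $k-2$ we have $\Delta|x|^2=|x|^2\Delta+2d+4(k-2)\succeq2d$. Hence $\|(I-\Pi)\bm T\|_F^2\le\frac{k(k-1)}{2d}\|\mathrm{Tr}\,\bm T\|_F^2$, and $\|\mathrm{Tr}(w_1\odot\dots\odot w_k)\|_F\le1$. Also, $\bm T-\Pi\bm T$ is a multiple of $|x|^2$, so it contains no squarefree monomial.

(ii) A $k$-linear form attains at least half of its norm on a product of $1/(2k)$-nets of the sphere, and this product has $e^{O(d)}$ points. At each point the variance is at most $1$ for $\Pi\W$, and at most $k^2/(2d)$ for $\W-\Pi\W$.

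(iii) For a standard Gaussian vector $\xi$, the harmonic polynomial $\langle\bm T,\xi^{\otimes k}\rangle$ lies in the $k$th Wiener chaos and has variance $k!\|\bm T\|_F^2$. Apply Gaussian hypercontractivity and the independence of $|\xi|$ and $\xi/|\xi|$.

(iv) The first identity follows by averaging over permutations. The second expresses that $\sum_a\partial_ax_a=d+k-1$ in degree $k-1$.
\end{proof}

\end{document}
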